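\documentclass[11pt,oneside]{article}
\usepackage{amsthm,amsmath,amssymb,amsfonts,mathrsfs,enumerate}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\bE{\mathbb{E}}\def\bP{\mathbb{P}}\def\bQ{\mathbb{Q}}\def\bR{\mathbb{R}}\def\bZ{\mathbb{Z}}
\def\cA{\mathcal{A}}\def\cE{\mathcal{E}}\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}\def\cL{\mathcal{L}}\def\cX{\mathcal{X}}\def\cZ{\mathcal{Z}}
\def\eps{\varepsilon}\def\fa{\mathfrak{a}}\def\fc{\mathfrak{c}}\def\fq{\mathfrak{q}}\def\fr{\mathfrak{r}}\def\fm{\mathfrak{m}}
\renewcommand{\d}{\,\mathrm{d}}

\title{Optimal error exponents for hypothesis testing problems\\ for some nonlinear SPDEs:\\ a transition at the Sobolev exponent}
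\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We find the optimal error exponents for testing the drift/viscosity coefficient of a fractional reaction--diffusion equation with additive noise and a polynomial reaction term of degree $p$. Only the first $N$ Fourier modes of one path are observed, the time horizon is fixed, and $N\to\infty$. The smallest sum of the Type~I and Type~II errors has the same logarithmic asymptotics as for the linear equation if and only if $p$ is below the Sobolev exponent. At the Sobolev exponent the constant in the error exponent drops. Above it the errors decay at a slower speed, whatever test is used. Under an additional condition on the dimension and the noise, needed only above the Sobolev exponent, we compute the exact exponent in all three cases and attain it by explicit tests. We also show that at a fixed significance level the reaction term has no effect on the exponent.

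\bigskip
{\noindent\small {\bf Keywords:} Hypothesis testing for SPDE; reaction--diffusion equation; error exponents; large deviations; unobserved Fourier modes; Sobolev exponent.

\smallskip\noindent {\bf MSC2020:} 60H15, 62M02, 60F10, 35K57}
\end{abstract}

\section{Introduction}

In the spectral approach to statistical inference for Stochastic Partial Differential Equations (SPDEs), which goes back to \cite{HKR93,HR95}, the data are the first $N$ Fourier modes of a single path on a time interval $[0,T]$; see \cite{Cia18} for a survey. Hypothesis testing in this framework was introduced by Cialenco and Xu for the linear fractional heat equation. In \cite{CX15} they computed the cumulant generating function of the log-likelihood ratio and derived sharp large deviations, which for a single mode are related to \cite{BR02}. In \cite{CX14} they turned to the question of how much data is needed to keep both the Type~I and the Type~II error small. In the linear model the errors are exponentially small in $MT$, where $M$ is the sum of the first $N$ eigenvalues of the fractional Laplacian.

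These computations use the fact that the modes are independent Ornstein--Uhlenbeck processes. For a nonlinear equation the observed modes interact with infinitely many unobserved ones, and their likelihood involves a nonlinear filter with no closed form. Estimation is nevertheless well developed: see \cite{CGH11} for the Navier--Stokes equations, \cite{PS20} for reaction--diffusion systems, and \cite{ACP23} for local measurements. These works treat the nonlinearity as a perturbation. For instance, the asymptotic variance in \cite{PS20} does not depend on it. They describe typical fluctuations, and we know of no result on the optimal error exponents of tests based on $N$ modes of a nonlinear SPDE.

\textit{Our goal is to find these exponents for reaction--diffusion equations, and to decide when the linear theory predicts them correctly.} For a reaction term of degree $p$ and dissipation $(-\Delta)^\beta$ in dimension $d$, the prediction is correct exactly when $p$ is below the Sobolev exponent $(d+2\beta)/(d-2\beta)_+$.

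The mechanism is as follows. With probability about $\exp(-Ta^{2p}/2\sigma^2)$ the noise holds the solution near a large constant $a$. The reaction term then damps every mode at the additional rate $pa^{p-1}$. If this rate exceeds the viscous damping of the observed modes, most of the information about the viscosity is lost. Above the Sobolev exponent this event is much more likely than an error of the optimal linear test.

The harder part is to prove that nothing worse can happen. In particular, one must exclude that a rare fluctuation of the unobserved modes imitates a change of viscosity. We show this on short time blocks, uniformly in the initial state. We then obtain the sharp constant from It\^o's formula for the logarithm of a local energy. Several standard ideas enter the proofs: truncation of likelihood ratios \cite{Hub65}, bounds independent of the initial condition for superlinear damping \cite{Cer01,MW20}, paralinearization \cite{Bon81}, and the change of measure argument for error exponents \cite{Che52,Bla74}.

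Section~\ref{sec:setup} contains the setting and the main results, and Section~\ref{sec:aux} three auxiliary lemmas. In Section~\ref{sec:upper} we construct the tests and bound their errors. In Section~\ref{sec:lower} we prove matching bounds for arbitrary tests and deduce the main results. Section~\ref{sec:conclusion} discusses what remains open.

\subsection{Setup of the problem and main results}\label{sec:setup}

Let $G=(\bR/2\pi\bZ)^d$, with Lebesgue measure normalized to one. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(G)$. Let $h_1=1,h_2,\dots$ be the real trigonometric orthonormal basis, with $-\Delta h_k=\lambda_k^2h_k$ and $0=\lambda_1<\lambda_2\le\dots$. Put $A=(-\Delta)^\beta$, $Q=\sigma(1-\Delta)^{-\gamma/2}$ and $W=\sum_kw_kh_k$, with independent standard Brownian motions $w_k$. We consider
\begin{equation}\label{eq:spde}
\mathrm dU+\theta AU\d t+f(U)\d t=Q\d W,\qquad U(0)=U_0 .
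\end{equation}
Throughout, $0<\beta\le1$, $\sigma>0$, $2\gamma>d$, and $U_0$ is smooth unless stated otherwise. The function $f$ is a real polynomial of odd degree $p\ge3$ with leading coefficient one. Any positive leading coefficient reduces to this case by rescaling $U$ and $\sigma$.

The observation is the path of $P_NU=\sum_{k\le N}u_kh_k$ on $[0,T]$, where $u_k=(U,h_k)$. Its law is denoted by $\bP^{N,T}_\theta$. For $0<\theta_0<\theta_1$ we test
\[
\mathscr H_0:\ \theta=\theta_0\qquad\text{against}\qquad\mathscr H_1:\ \theta=\theta_1 .
\]
With $R$ ranging over all Borel rejection regions, and $\alpha,s\in(0,1)$, define
\begin{align*}
e_N^*&=\inf_R\big\{\bP^{N,T}_{\theta_0}(R)+\bP^{N,T}_{\theta_1}(R^c)\big\},\qquad
e_N(\alpha)=\inf\big\{\bP^{N,T}_{\theta_1}(R^c):\ \bP^{N,T}_{\theta_0}(R)\le\alpha\big\},\\
\cH_N(s)&=\int(\mathrm d\bP^{N,T}_{\theta_0})^{1-s}(\mathrm d\bP^{N,T}_{\theta_1})^{s}.
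\end{align*}
Put $\delta=\theta_1-\theta_0$, $\theta_s=\theta_0+s\delta$, $\mu_k=\lambda_k^{2\beta}$ and $M=\sum_{k\le N}\mu_k$. For $m,v\ge0$ let
\[
\psi_s(m,v)=\frac12\Big(\sqrt{(\theta_sm+v)^2+s(1-s)\delta^2m^2}-\theta_sm-v\Big),\qquad
\Phi(v)=\frac1{2\sigma^2}\Big(\frac vp\Big)^{\frac{2p}{p-1}},
\]
and
\begin{equation}\label{eq:E}
\Psi_N(s,v)=\sum_{k\le N}\psi_s(\mu_k,v),\qquad
\cE_N(s)=\min_{v\ge0}\big\{\Phi(v)+\Psi_N(s,v)\big\}.
\end{equation}
Here $v=pa^{p-1}$ is the additional damping and $\Phi(v)$ is its cost per unit time. The quantity $\Psi_N(s,0)=M\psi_s(1,0)$ is the exponent of the linear theory; it is $-M\cL_0(s)$ in the notation of \cite{CX14}.

Let $p_*=(d+2\beta)/(d-2\beta)$ if $d>2\beta$, and $p_*=\infty$ otherwise. Set
\[
d_*=2\beta\,\frac{p+1}{p-1},\qquad\omega=\max\{d-d_*,0\}.
\]
The cases $p<p_*$, $p=p_*$, $p>p_*$ are the cases $d<d_*$, $d=d_*$, $d>d_*$. Some statements require
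\begin{equation}\label{eq:H}
\omega<2,\qquad\omega\le6\beta,\qquad2\gamma>d+3\omega.\tag{H}
\end{equation}
Condition \eqref{eq:H} is automatic for $p\le p_*$. For $\beta=1$ and $d\le4$ it holds for every $p$, provided $\gamma$ is large enough.

\begin{theorem}\label{th:main}
Assume \eqref{eq:H} and fix $T>0$. Then, as $N\to\infty$,
\begin{enumerate}[(i)]
\item $-\ln\cH_N(s)\sim T\cE_N(s)$ for every $s\in(0,1)$, and $-\ln e_N^*\sim T\max_{s}\cE_N(s)$;
\item $-\ln e_N(\alpha)\sim\dfrac{\delta^2}{4\theta_0}MT$ for every $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:transition}
Fix $T>0$, and let $c_{\rm lin}=\max_s\psi_s(1,0)=\delta^2/(8(\theta_0+\theta_1))$.
\begin{enumerate}[(i)]
\item If $p<p_*$, then $-\ln e_N^*\sim c_{\rm lin}MT$.
\item If $p=p_*$, then $-\ln e_N^*\sim c_*MT$, where $0<c_*<c_{\rm lin}$ is given by
\[
c_*\int_{|\xi|\le1}|\xi|^{2\beta}\d\xi=\max_s\min_{x\ge0}\Big\{\Phi(x)+\int_{|\xi|\le1}\psi_s(|\xi|^{2\beta},x)\d\xi\Big\}.
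\]
\item If $p>p_*$, then $-\ln e_N^*=O(MN^{-c})$ for some $c>0$. If in addition \eqref{eq:H} holds, then
\[
-\ln e_N^*\sim\frac{(3p-1)T}{2(p-1)\sigma^2}\bigg(\frac{(p-1)\sigma^2\delta^2}{16p^2}\sum_{k\le N}\lambda_k^{4\beta}\bigg)^{\frac{2p}{3p-1}}.
\]
\end{enumerate}
\end{theorem}

For example, let $d=3$ and $\beta=1$, so that $p_*=5$ and $M$ is of order $N^{5/3}$. The Allen--Cahn equation has the exponent of the heat equation. A quintic reaction term lowers the constant, for every $\sigma>0$. For $p=7$ and $\gamma>2$, the order of $-\ln e_N^*$ is $N^{49/30}$. By Theorem~\ref{th:main}(ii), none of this is visible at a fixed significance level.

\subsection{Some auxiliary results}\label{sec:aux}

We abbreviate
\[
\lambda=\lambda_N,\qquad\mu=\mu_N,\qquad b=\mu^{1/(p-1)},\qquad
M^*=\begin{cases}M,&d\le d_*,\\(N\mu^2)^{2p/(3p-1)},&d>d_*.\end{cases}
\]
Unless stated otherwise, $N$ is large and $s\in[s_0,1-s_0]$ for a fixed $s_0>0$. The letters $C,c$ and the symbol $\asymp$ refer to positive constants that do not depend on $N$, on $s$, or on the tuning parameter $\eta$ introduced in Section~\ref{sec:upper}. The symbols $\lesssim$ and $o(\cdot)$ are uniform in $s$ but may depend on $\eta$. We have
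\begin{equation}\label{eq:scales}
N\asymp\lambda^d,\qquad M\asymp N\mu,\qquad b^2\mu=b^{p+1}=\lambda^{d_*},\qquad cM\lambda^{-\omega}\le M^*\le CM .
\end{equation}

\begin{lemma}\label{lem:var}
The minimum in \eqref{eq:E} is attained at a unique point $v_N(s)$. If $d<d_*$, then $v_N(s)=o(\mu)$ and $\cE_N(s)\sim\Psi_N(s,0)$. If $d\ge d_*$, then $v_N(s)\asymp\mu\lambda^{\omega(p-1)/(3p-1)}$. In all cases $\cE_N(s)\asymp M^*$. The maximizers $s_N$ of $\cE_N$ over $[0,1]$ stay in a compact subset of $(0,1)$, and $\partial_s\Psi_N(s_N,v_N(s_N))=0$.
\end{lemma}

\begin{proof}
The function $\psi_s(m,\cdot)$ is convex. Uniformly in $s\in(0,1)$, we have $\psi_s\asymp s(1-s)m^2/(m+v)$ and $-\partial_v\psi_s\asymp s(1-s)m^2/(m+v)^2$. At least half of the indices $k\le N$ satisfy $\mu_k\ge c\mu$, so
\begin{equation}\label{eq:Psi}
\Psi_N(s,v)\asymp s(1-s)\frac{N\mu^2}{\mu+v},\qquad-\partial_v\Psi_N(s,v)\asymp s(1-s)\frac{N\mu^2}{(\mu+v)^2}.
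\end{equation}
Since $\Phi$ is strictly convex and $\Phi'(0)=0$, the minimizer is unique and solves $\Phi'=-\partial_v\Psi_N$. For $x=v_N(s)/\mu$ this gives
\[
x^{(p+1)/(p-1)}(1+x)^2\asymp\lambda^{d-d_*}.
\]
Together with \eqref{eq:Psi}, this proves the claims about $v_N(s)$ and the size of $\cE_N(s)$.

For arbitrary $s\in(0,1)$, the choice $v=\sqrt{s(1-s)}\,v_N(1/2)$ shows that $\cE_N(s)\le C\sqrt{s(1-s)}M^*$. Hence $s_N$ stays away from $0$ and $1$. Finally, uniqueness of the minimizer and the envelope theorem give $\cE_N'(s)=\partial_s\Psi_N(s,v_N(s))$.
\end{proof}

Fix $\kappa>0$ with $7\kappa<\min\{2\gamma-d,\,2\beta/(p-1)\}$. When \eqref{eq:H} holds we also require
\begin{equation}\label{eq:kappa}
7\kappa<\min\{2-\omega,\ 2\gamma-d-3\omega\},\qquad\text{and}\qquad7\kappa<d_*-d\ \text{ if }d<d_* .
\end{equation}
Let $\cX=H^{r,q}(G)$ be the Bessel potential space with $r=\gamma-d/2-\kappa$ and $q=2d/\kappa$. It embeds in $H^{r,2}(G)$, and in the H\"older space of order $r_0=\min\{1,\gamma-d/2\}-2\kappa$. It is an algebra, with the standard product estimate (cf.\ \cite{KP88})
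\begin{equation}\label{eq:product}
\|uu'\|_\cX\le C\big(\|u\|_\infty\|u'\|_\cX+\|u\|_\cX\|u'\|_\infty\big).
\end{equation}
Since $\beta\le1$, the operator $e^{-tA}$ is convolution with a probability density. It is therefore a contraction on $\cX$, on $C(G)$ and on every Lebesgue space.

\begin{lemma}\label{lem:OU}
Let $Z=\sum_kz_kh_k$, where $\mathrm dz_k=-\nu_kz_k\d t+\sigma_k\d w_k$, $z_k(0)=0$, $\sigma_k=\sigma(1+\lambda_k^2)^{-\gamma/2}$ and $\nu_k\ge\Gamma\ge0$. Then $Z$ is continuous in $\cX$. For every $\iota\in(0,1/2)$ there is $C=C(\iota,T)$ such that, for all $\Lambda>0$,
\[
\bP\Big(\sup_{t\le T}\|Z(t)\|_\cX>C(1+\Gamma)^{-1/2}\big((1+\Gamma)^\iota+\sqrt\Lambda\big)\Big)\le e^{-\Lambda}.
\]
\end{lemma}

\begin{proof}
We have
\[
\bE|z_k(t)-z_k(t')|^2\le\sigma_k^2\min\{|t-t'|,1/\nu_k\}\le C\sigma_k^2|t-t'|^{2\iota}(1+\Gamma)^{2\iota-1}.
\]
Also $|h_k|\le\sqrt2$ and $\sum_k(1+\lambda_k^2)^r\sigma_k^2<\infty$. Gaussian moment bounds therefore give
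\[
\big(\bE\|Z(t)-Z(t')\|_\cX^n\big)^{1/n}\le C_n|t-t'|^\iota(1+\Gamma)^{\iota-1/2},\qquad n\ge q .
\]
Kolmogorov's criterion yields continuity and $\bE\sup_t\|Z\|_\cX\le C(1+\Gamma)^{\iota-1/2}$. Since $Q$ maps $L^2(G)$ boundedly into $\cX$, a functional of norm one on $\cX$, applied to $Z(t)$, has variance at most $C/(1+\Gamma)$. The Gaussian concentration inequality completes the proof.
\end{proof}

The next lemma is a version of the bounds in \cite{Cer01,MW20}.

\begin{lemma}\label{lem:max}
Let $X,Z,F$ be continuous on $[0,T]\times G$, with $\operatorname{sign}(X)F\ge c|X|^p-C$. Suppose that $V=X-Z$ is a mild solution of $\partial_tV+\theta AV=-F+\Gamma Z$, where $\Gamma\ge0$. Then, with $z=\sup|Z|$,
\[
\|X(t)\|_\infty\le C\big(1+t^{-1/(p-1)}+\Gamma^{1/(p-1)}+z\big).
\]
\end{lemma}

\begin{proof}
Let $m(t)=\|V(t)\|_\infty$. As $e^{-h\theta A}$ is a contraction,
\[
m(t+h)\le\|V(t)+h(\Gamma Z(t)-F(t))\|_\infty+o(h).
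\]
If $m(t)>2z$, then at every maximum point of $|V(t)|$ the function $X$ has the sign of $V$, and $|X|\ge m(t)/2$. In this case the upper right derivative of $m$ is at most $-c2^{-p}m^p+C+\Gamma z$. Now compare with the corresponding ordinary differential equation, and use $\Gamma z\le\Gamma^{p/(p-1)}+z^p$.
\end{proof}

For any $U_0\in\cX$, subtracting the stochastic convolution and using the contraction principle gives a unique local mild solution of \eqref{eq:spde} in $\cX$. By Lemma~\ref{lem:max} its supremum norm cannot blow up. By \eqref{eq:product} and Gronwall's inequality, neither can its norm in $\cX$. Thus \eqref{eq:spde} has a pathwise unique global solution, which is a Markov process in $\cX$.

\section{Upper bounds for the statistical errors}\label{sec:upper}

In this section we assume \eqref{eq:H}. The argument covers composite hypotheses at no extra cost. We therefore fix $0<\theta_-\le\theta_0$ and $\theta_+\ge\theta_1$, and put $\Theta_0=[\theta_-,\theta_0]$, $\Theta_1=[\theta_1,\theta_+]$. All estimates are uniform in $\theta\in\Theta_0\cup\Theta_1$ and in $U_0\in\cX$.

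The natural starting point is the log-likelihood ratio of the Galerkin approximation, as in \cite{CGH11,PS20}. We modify it in two ways. First, we keep only an annulus of frequencies separated from the cutoff, because the modes next to the cutoff are coupled linearly to unobserved ones. Second, we divide time into short blocks and truncate the contribution of each, so that a brief large excursion cannot dominate the statistic.

For a small $\eta>0$, let $\Pi$ be the projection on the frequencies $\eta\lambda\le|\xi|\le(1-2\eta)\lambda$. Let $\widehat S$ be a Fourier multiplier whose symbol is a smooth radial function of $\xi/\lambda$, equal to one for $|\xi|\le(1-\eta)\lambda$ and to zero for $|\xi|\ge\lambda$. Put
\[
\tau=\frac{\lambda^\kappa}{\mu},\qquad H=\frac{\delta^2M\tau}{4\theta_0},\qquad\bar\theta=\frac{\theta_0+\theta_1}2,\qquad X=\delta AQ^{-1}\Pi U,
\]
and define
\begin{align}
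\ell_n&=-\int_{(n+\eta)\tau}^{(n+1)\tau}\Big(Q^{-1}X,\ \mathrm dU+\big[\bar\theta AU+f(\widehat SU)\big]\d t\Big),\label{eq:ell}\\
\cL_N&=\sum_{n=0}^{\lfloor T/\tau\rfloor-1}\ell_n^\flat,\qquad\ell_n^\flat=\max\{-H,\min\{\ell_n,H\}\}.\notag
\end{align}
These quantities depend only on the observed modes. The stochastic integrals $\int u_k\d u_k$ are given pathwise by It\^o's formula. Our rejection regions are $R_N^\zeta=\{\cL_N\ge\zeta\}$, $\zeta\in\bR$.

\begin{theorem}\label{th:upper}
Fix $\varrho\in(0,1)$, $s_0\in(0,1/2)$ and $T_0>0$, and let $\eta$ be small enough.
\begin{enumerate}[(i)]
\item There is $N_0$ such that, for all $N\ge N_0$, $T\ge T_0$, $U_0\in\cX$ and $s\in[s_0,1-s_0]$,
\begin{equation}\label{eq:mgf}
\bE_\theta\,e^{(s-j)\cL_N}\le e^{-(1-\varrho)T\cE_N(s)},\qquad\theta\in\Theta_j,\quad j=0,1 .
\end{equation}
Consequently, for every $\zeta\in\bR$,
\[
\sup_{\theta\in\Theta_0}\bP^{N,T}_\theta(R_N^\zeta)\le e^{-s\zeta-(1-\varrho)T\cE_N(s)},\qquad
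\sup_{\theta\in\Theta_1}\big(1-\bP^{N,T}_\theta(R_N^\zeta)\big)\le e^{(1-s)\zeta-(1-\varrho)T\cE_N(s)}.
\]
\item For $\zeta=-(1-\varrho)\delta^2MT/(4\theta_0)$, the Type~I error of $R_N^\zeta$ tends to zero as $N\to\infty$. For large $N$ its Type~II error is at most $\exp\big(-(1-\varrho)^2\delta^2MT/(4\theta_0)\big)$.
\item If $p<p_*$, both statements remain true when $f(\widehat SU)$ is deleted from \eqref{eq:ell}.
\end{enumerate}
\end{theorem}

By the Markov property it suffices to study the first block. We write $\ell=\ell_0$ and
\[
\eps=\lambda^{-\kappa/(p-1)},\qquad D(t,x)=\mu+U(t,x)^{p-1}.
\]
The weight $D\asymp(b+|U|)^{p-1}$ measures the total damping of the frequencies of order $\lambda$. Note that $\eps b=\tau^{-1/(p-1)}\ge1$ and $H\asymp\lambda^{d+\kappa}$.

\subsection{Control of the unobserved modes}

We first show that $U$ varies little over distances of order $1/\lambda$, even when it is large.

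\begin{lemma}\label{lem:osc}
There is an event $\Omega_1$, with $\bP(\Omega_1^c)\le2e^{-2H}$, on which for all $t\in[\eta\tau/2,\tau]$ and $x,y\in\bR^d$
\begin{align}
|U(t,x)-U(t,y)|&\lesssim\eps b\,(1+\lambda|x-y|),\label{eq:osc}\\
\|U(t)\|_\infty&\lesssim b\,\lambda^{(\omega+\kappa)/(p+1)}.\label{eq:sup}
\end{align}
There is also an event $\Omega'$, with $\bP(\Omega')\to1$, on which $\|U(t)\|_\infty\lesssim\eps b$ for the same $t$. If $d<d_*$, one can take $\Omega'=\Omega_1$.
\end{lemma}

\begin{proof}
Let $Z_\Gamma$ be the process of Lemma~\ref{lem:OU} on $[0,1]$, with $\nu_k=\theta\mu_k+\Gamma$. Lemma~\ref{lem:max} applies to $U$, $Z_\Gamma$ and $f(U)$. It also applies to their spatial increments, because $f(u)-f(u')\ge c(u-u')^p-C$ for $u\ge u'$.

First take $\Gamma=H^{(p-1)/(p+1)}$ and $\Lambda=2H$. Then $\sup\|Z_\Gamma\|_\cX\lesssim H^{1/(p+1)}$, and \eqref{eq:sup} follows from \eqref{eq:scales}.

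Next take $\Gamma=1/\tau$, $\Lambda=2H$ and $\iota$ small. Then
\begin{equation}\label{eq:Z}
\sup\|Z_\Gamma\|_\cX\lesssim\sqrt{\tau H}\asymp b\,\lambda^{(d-d_*)/2+\kappa}.
\end{equation}
By \eqref{eq:kappa}, $r_0\ge\omega/2+3\kappa/2$. So the increments of $Z_\Gamma$ over distances at most $1/\lambda$ are $\lesssim b\lambda^{-\kappa/2}\le\eps b$. Lemma~\ref{lem:max} gives \eqref{eq:osc} for $|x-y|\le1/\lambda$, and the triangle inequality gives it in general.

If $d<d_*$, the right side of \eqref{eq:Z} is itself at most $\eps b$, which proves the last claim. In the other cases take $\Gamma=\Lambda=1/\tau$. Then $\sup\|Z_\Gamma\|_\cX\le C$ with probability at least $1-e^{-1/\tau}$, and Lemma~\ref{lem:max} applies again.
\end{proof}

Let $S_L$ be the multiplier with symbol $\chi(\xi/L)$, where $0\le\chi\le1$ is smooth and radial, equals one for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Call an operator $K$ \emph{regular} if it is convolution with a signed measure $\mathsf k$ on $\bR^d$ such that $\int(1+\lambda|z|)^{2p}|\mathsf k|(\mathrm dz)\lesssim1$. The identity is regular. So is a multiplier with symbol $\pi(\xi/\lambda)$, if $\pi$ is real, even and stays in a bounded subset of $C_c^\infty(\bR^d)$.

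\begin{lemma}\label{lem:para}
Suppose that \eqref{eq:osc} holds at a given time, and let $K$ be regular. Then $\|D^{1/2}Kg\|\lesssim\|D^{1/2}g\|$ for every $g$. If the symbol of $K$ vanishes for $|\xi|\le a\lambda$, where $a>0$ is fixed, then
\[
\big\|D^{-1/2}\big(Kf(U)-pU^{p-1}KU\big)\big\|\lesssim\eps\,\big\|D^{1/2}(1-S_{a\lambda/4p})U\big\| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:osc}, $D(x)\lesssim D(x-z)(1+\lambda|z|)^{p-1}$. Minkowski's inequality gives the first claim.

Put $u'=S_{a\lambda/4p}U$ and $u''=U-u'$. Then $\|u''\|_\infty\lesssim\eps b$ by \eqref{eq:osc}. Since $f$ has degree $p$, both $u'$ and $f(u')$ have spectrum in $|\xi|\le a\lambda/2$, and $K$ annihilates them. Write $f(U)=f(u')+Fu''$, with $F=\int_0^1f'(U-hu'')\d h$. Then
\[
\big(Kf(U)-pU^{p-1}KU\big)(x)=\int\big(F(x-z)-pU(x)^{p-1}\big)\,u''(x-z)\,\mathsf k(\mathrm dz).
\]
We have $|f'(u+e)-pu^{p-1}|\le C(1+|e|)(1+|u|+|e|)^{p-2}$. Since $\eps b\ge1$, it follows from \eqref{eq:osc} that
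\[
|F(x-z)-pU(x)^{p-1}|\lesssim\eps D(x)(1+\lambda|z|)^{p-1}.
\]
Minkowski's inequality gives the second claim.
\end{proof}

The small factor $\eps$ allows an iteration, which brings the high frequencies down to the level of the noise. Put
\[
a_i=\eta(4p)^{-i-1},\qquad U_{[i]}=(1-S_{a_i\lambda})U,\qquad\fr=\Pi\big(f(U)-f(\widehat SU)\big).
\]
Thus $\fr$ is the part of the drift that the observer cannot compute.

\begin{lemma}\label{lem:energy}
There is an event $\Omega_2\subset\Omega_1$, with $\bP(\Omega_2^c)\lesssim e^{-2H}$, on which
\begin{gather}
\sup_{\eta\tau\le t\le\tau}\|U_{[0]}\|^2+\int_{\eta\tau}^\tau\|D^{1/2}U_{[0]}\|^2\d t\lesssim\tau\lambda^{d-2\gamma},\label{eq:energy}\\
\int_{\eta\tau}^\tau\|Q^{-1}\fr\|^2\d t=o(\tau M^*).\label{eq:residual}
\end{gather}
If $d<d_*$, then \eqref{eq:residual} also holds with $\Pi f(U)$ in place of $\fr$.
\end{lemma}

\begin{proof}
Fix an integer $n$, and let $\eta\tau=t_0>\dots>t_n=\eta\tau/2$ be equally spaced. Put
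\[
E_i=\sup_{t_i\le t\le\tau}\|U_{[i]}\|^2+\int_{t_i}^\tau\|D^{1/2}U_{[i]}\|^2\d t .
\]
Let $w$ increase linearly from $0$ to $1$ on $[t_{i+1},t_i]$, and equal $1$ afterwards. We apply It\^o's formula to $w\|U_{[i]}\|^2$, mode by mode. On $\Omega_1$ its terms are estimated as follows.

The spectrum of $U_{[i]}$ lies in $|\xi|\ge a_i\lambda$, so
\[
\|D^{1/2}U_{[i]}\|^2\lesssim\theta\|A^{1/2}U_{[i]}\|^2+(pU^{p-1}U_{[i]},U_{[i]}).
\]
By Lemma~\ref{lem:para}, replacing $(1-S_{a_i\lambda})f(U)$ by $pU^{p-1}U_{[i]}$ produces an error
\[
\lesssim\eps\|D^{1/2}U_{[i]}\|\,\|D^{1/2}U_{[i+1]}\|.
\]
Since $1/(\mu\tau)\le\eps^2$, we have $w'\|U_{[i]}\|^2\lesssim\eps^2\|D^{1/2}U_{[i+1]}\|^2$. The It\^o correction is $\lesssim\lambda^{d-2\gamma}$ per unit time.

The martingale term $\fm$ satisfies $\langle\fm\rangle\lesssim\lambda^{-2\gamma}\int w\|U_{[i]}\|^2\d t$. For a given $x>0$, outside an event of probability $e^{-2H}$ we have $\fm\le\frac x2\langle\fm\rangle+2H/x$ at all times. Take $x$ to be a small multiple of $\mu\lambda^{2\gamma}$. Then the first term is absorbed by the dissipation, and the second is $\lesssim\tau\lambda^{d-2\gamma}$.

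Removing these $n$ events from $\Omega_1$ defines $\Omega_2$. On $\Omega_2$, Young's inequality gives
\[
E_i\lesssim\eps^2E_{i+1}+\tau\lambda^{d-2\gamma},\qquad0\le i<n .
\]
By \eqref{eq:sup}, $E_n\lesssim\lambda^{C}$ with $C$ independent of $n$. For $n$ large enough, \eqref{eq:energy} follows.

Now put $u''=U_{[0]}$ and $u'=U-u''$, so that $\widehat SU=u'+\widehat Su''$. Both $u''$ and $\widehat Su''$ are $\lesssim\eps b$ pointwise. Taylor's formula gives
\[
f(U)-f(\widehat SU)=f'(u')(U-\widehat SU)+F,\qquad|F|\lesssim(b+|U|)^{p-2}\big(|u''|^2+|\widehat Su''|^2\big).
\]
The first term has spectrum in $|\xi|\ge(1-3\eta/2)\lambda$, so $\fr=\Pi F$. We use $\|\Pi F\|^2\le2N\|F\|_{L^1}^2$, the Cauchy--Schwarz inequality and the first claim of Lemma~\ref{lem:para}, and get
\[
\|Q^{-1}\fr\|^2\lesssim\lambda^{2\gamma}N\,(b+\|U\|_\infty)^{p-3}\,\|u''\|^2\,\|D^{1/2}u''\|^2 .
\]
By \eqref{eq:sup}, \eqref{eq:energy} and \eqref{eq:scales},
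\[
\int_{\eta\tau}^\tau\|Q^{-1}\fr\|^2\d t\lesssim\tau\,b^{-2}\lambda^{3d-2\gamma+\omega+2\kappa}\lesssim\tau M^*\lambda^{d-2\gamma+3\omega+2\kappa}.
\]
The last exponent is negative by \eqref{eq:kappa}, which proves \eqref{eq:residual}.

Finally, let $d<d_*$. Then $\Pi f(U)=\Pi(f(U)-f(u'))$, and $|f(U)-f(u')|\lesssim\eps^{p-1}\mu|u''|$ on $\Omega_1$. By \eqref{eq:energy}, $\int_{\eta\tau}^\tau\|Q^{-1}\Pi f(U)\|^2\d t\lesssim\eps^{2(p-1)}\tau N\mu=o(\tau M)$.
\end{proof}

\subsection{The exponential moment on one block}

\begin{proposition}\label{prop:block}
Let $\theta\in\Theta_j$. For small $\eta$ and large $N$,
\begin{enumerate}[(i)]
\item $\bE_\theta\big[e^{(s-j)\ell};\,\Omega_2\cap\Omega'\big]\le\exp\big(-(1-C\eta)\tau\Psi_N(s,0)\big)$;
\item if $d\ge d_*$, then $\bE_\theta\big[e^{(s-j)\ell};\,\Omega_2\big]\le\exp\big(-(1-C\eta)\tau\cE_N(s)\big)$.
\end{enumerate}
\end{proposition}

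\begin{proof}
For an adapted $L^2(G)$-valued process $g$ with $\int_0^\tau\|g\|^2\d t<\infty$ almost surely, put
\[
\cZ(g)=\int_0^\tau(g,\mathrm dW)-\frac12\int_0^\tau\|g\|^2\d t .
\]
Then $\bE e^{\cZ(g)}\le1$. Write $s'=s-j$. It is enough to find $g$ for which $\cZ(g)-s'\ell$ has the required deterministic lower bound on the event in question. In Steps 1--3 we work on $\Omega_2$, and time integrals run over $[\eta\tau,\tau]$.

\smallskip\noindent\emph{Step 1: deterministic parameters.}
By \eqref{eq:spde},
\begin{equation}\label{eq:ell2}
\ell=-\int(X,\mathrm dW)-\frac{\bar\theta-\theta}\delta\int\|X\|^2\d t+\int(X,Q^{-1}\fr)\d t .
\end{equation}
Put $\vartheta=\theta+s'\delta$ and $\fq=2s'(\bar\theta-\theta)/\delta-s'^2$. Let $\widetilde\psi(m,v)$ be the nonnegative root of
\[
4\widetilde\psi^2+4(\vartheta m+v)\widetilde\psi=\fq\delta^2m^2 .
\]
For $\theta=\theta_j$ we have $\vartheta=\theta_s$, $\fq=s(1-s)$ and $\widetilde\psi=\psi_s$. In general $\vartheta\asymp\fq\asymp1$ and $\widetilde\psi\ge\psi_s$. Indeed, for $j=0$ we have $\vartheta\le\theta_s$ and $\fq\ge s(1-s)$. For $j=1$ and $\theta=\theta_1+e$ we have $\vartheta=\theta_s+e$ and $\fq=s(1-s)+2(1-s)e/\delta$, and the inequality follows from $2\psi_s\le(1-s)\delta m$.

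Divide the annulus defining $\Pi$ into finitely many spherical shells, fixed in the variable $\xi/\lambda$, so that $m_i\le|\xi|^{2\beta}\le(1+\eta)m_i$ on the $i$-th shell. Let $\Pi_i$ be a multiplier with smooth radial symbol $0\le\pi_i(\xi/\lambda)\le1$, supported inside that shell. Choose it so that, for large $N$,
\[
n_i=\sum_{\xi\in\bZ^d}\pi_i(\xi/\lambda)^2
\]
is at least $1-\eta$ times the number of lattice points in the shell. Put $\widetilde\Psi(v)=\sum_in_i\widetilde\psi(m_i,v)$. The function $\psi_s(m,v)/m^2$ is nonincreasing in $m$, and at most $C\eta N$ observed modes lie outside the annulus. With \eqref{eq:Psi}, this gives for all $v\ge0$
\begin{equation}\label{eq:tilde}
\widetilde\Psi(v)\ge(1-C\eta)\Psi_N(s,v),\qquad\widetilde\Psi(v)\asymp N\mu^2/(\mu+v).
\end{equation}

For (i), set $v=0$ and $B=M$. For (ii), let $v$ minimize $\Phi+\widetilde\Psi$, and set $B=M^*$. In both cases $N\mu^2/(\mu+v)\le CB$; for (ii) this follows from $\min(\Phi+\widetilde\Psi)\le C\cE_N(s)$. Define
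\[
q_i=\fq\delta^2m_i^2,\qquad c_i=\frac12\bigg(1-\frac{\vartheta m_i+v}{\sqrt{(\vartheta m_i+v)^2+q_i}}\bigg)\in\Big(0,\frac12\Big),\qquad\fc=\sum_in_ic_i=-\widetilde\Psi'(v).
\]
A direct computation gives
\begin{equation}\label{eq:dual}
\sum_in_i\Big(\sqrt{c_i(1-c_i)q_i}-c_i\vartheta m_i\Big)=\widetilde\Psi(v)+\fc v .
\end{equation}
Since $c_i\le q_i/(4(\vartheta m_i+v)^2)$, we also have
\begin{equation}\label{eq:sizes}
\fc(\mu+v)\le CB,\qquad\sum_in_i\sqrt{c_i(1-c_i)q_i}\le CB .
\end{equation}

\smallskip\noindent\emph{Step 2: the logarithm of the local energy.}
The field $y_i=Q^{-1}\Pi_iU$ satisfies
\[
\mathrm dy_i=-\big(\theta Ay_i+pU^{p-1}y_i+e_i\big)\d t+\Pi_i\d W,\qquad e_i=Q^{-1}\Pi_if(U)-pU^{p-1}y_i .
\]
The operator $\lambda^{-\gamma}Q^{-1}\Pi_i$ is regular. So Lemma~\ref{lem:para} and \eqref{eq:energy} give
\begin{equation}\label{eq:ei}
\int\|D^{-1/2}e_i\|^2\d t\lesssim\eps^2\tau N .
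\end{equation}
Let $\cA$ be the operator of averaging over the centered cube of side $\eps^{-1/2}/\lambda$. It is symmetric and preserves integrals. Its kernel is bounded by $\mathsf n=(2\pi\eps^{1/2}\lambda)^d=o(N)$. Put
\[
x_0=\frac{\eps^{1/2}N}{\mu+v},\qquad Y_i=x_0+\cA(y_i^2),\qquad\varphi_i=\cA(1/Y_i),\qquad I_i=\int_GY_i^{-1}\d x .
\]
Symmetry of $\cA$ and Jensen's inequality give
\begin{equation}\label{eq:jensen}
(\varphi_iy_i,y_i)\le1,\qquad\|\varphi_iy_i\|^2\le I_i,\qquad I_i\ge\big(x_0+\|y_i\|^2\big)^{-1}.
\end{equation}
At each point of $G$, the quadratic variation of $y_i$ grows at rate $n_i$, and that of $Y_i$ at rate at most $4\mathsf nY_i$. By It\^o's formula,
\[
\mathrm d\int_G\ln Y_i\d x\ge2(\varphi_iy_i,\mathrm dy_i)+(n_i-2\mathsf n)I_i\d t .
\]
For $g_i=-c_in_i\Pi_i(\varphi_iy_i)$, this becomes
\begin{equation}\label{eq:gi}
(g_i,\mathrm dW)\ge c_in_i\Big[-\frac12\,\mathrm d\!\int_G\ln Y_i\d x+\frac{n_i-2\mathsf n}2I_i\d t-\big(\varphi_iy_i,\theta Ay_i+pU^{p-1}y_i+e_i\big)\d t\Big].
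\end{equation}
By \eqref{eq:energy}, the increment of $\int_G\ln Y_i$ over $[\eta\tau,\tau]$ is at most $\ln(1+\|y_i(\tau)\|^2/x_0)\lesssim\ln\lambda$. After summation over $i$ these terms contribute $\lesssim\fc\ln\lambda=o(\tau B)$.

Let $g=-s'X+\sum_ig_i$ on $[\eta\tau,\tau]$, and $g=0$ before. The $g_i$ are orthogonal and $\Pi_iX=\delta Ay_i$. Hence
\[
\|g\|^2\le s'^2\|X\|^2+\sum_ic_i^2n_i^2I_i+2s'\delta\sum_ic_in_i(\varphi_iy_i,Ay_i).
\]
Put
\[
\cG=\fq\|X\|^2+\sum_ic_i(1-c_i)n_i^2I_i ,
\]
and note that $\|g\|^2\le C\cG$ and $\fq\|X\|^2\ge\sum_iq_i\|y_i\|^2$. By \eqref{eq:residual}, the last term of \eqref{eq:ell2} has absolute value at most $\eta\int\cG\d t+o(\tau B)$. Combining \eqref{eq:ell2} and \eqref{eq:gi}, and using $\mathsf n=o(n_i)$, we obtain
\begin{equation}\label{eq:step2}
\cZ(g)-s'\ell\ge\int\Big[\Big(\frac12-C\eta\Big)\cG-\sum_ic_in_i\big(\varphi_iy_i,\vartheta Ay_i+pU^{p-1}y_i+e_i\big)\Big]\d t-o(\tau B).
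\end{equation}

\smallskip\noindent\emph{Step 3: the terms of \eqref{eq:step2}.}
By \eqref{eq:jensen}, $(\varphi_iy_i,Ay_i)\le m_i+\eta m_i\sqrt{I_i}\,\|y_i\|$. Therefore
\[
\sum_ic_in_i\vartheta(\varphi_iy_i,Ay_i)\le\sum_ic_in_i\vartheta m_i+C\eta\,\cG .
\]
On the averaging cube centered at $x$, \eqref{eq:osc} gives $|U^{p-1}-U(x)^{p-1}|\lesssim\eps^{1/2}D(x)$. Hence
\[
(\varphi_iy_i,U^{p-1}y_i)=\int_G\frac{\cA(U^{p-1}y_i^2)}{Y_i}\d x\le\int_GU^{p-1}\d x+o(1)\int_GD\d x .
\]
Thus only the spatial mean of the damping enters, however the energy of $y_i$ is distributed over $G$. In the same way $(\varphi_iy_i,Dy_i)\le2\int_GD\d x$. Since $\varphi_i\le1/x_0$,
\[
|(\varphi_iy_i,e_i)|\le\Big(\frac2{x_0}\int_GD\d x\Big)^{1/2}\|D^{-1/2}e_i\|\le\eps\int_GD\d x+\frac{\|D^{-1/2}e_i\|^2}{\eps x_0}.
\]
By \eqref{eq:ei}, the time integral of the last term is $\lesssim\eps^{1/2}\tau(\mu+v)$. Finally, \eqref{eq:jensen} and the inequality of arithmetic and geometric means give
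\[
\frac12\cG\ge\sum_in_i\sqrt{c_i(1-c_i)q_i}-\frac{x_0}2\sum_iq_i,\qquad x_0\sum_iq_i\lesssim\eps^{1/2}B .
\]
We insert these estimates in \eqref{eq:step2}, keeping $\eta\cG$ in reserve. By \eqref{eq:dual} and \eqref{eq:sizes}, for large $N$,
\begin{equation}\label{eq:step3}
\cZ(g)-s'\ell\ge\int_{\eta\tau}^\tau\Big[\eta\,\cG+\widetilde\Psi(v)+\fc v-(1+\eta)\,\fc\int_GpU^{p-1}\d x\Big]\d t-C\eta\tau B .
\end{equation}
On $\Omega'$ we have $\fc\int_GU^{p-1}\d x\lesssim N\eps^{p-1}\mu=o(M)$. So \eqref{eq:step3} and \eqref{eq:tilde} prove (i).

\smallskip\noindent\emph{Step 4: the cost of the damping.}
Let $d\ge d_*$. On $[0,\tau]$ put
\[
w(t)=\min\{1,t/(\eta\tau)\}^3,\qquad g^*=w\,\sigma^{-2}QU^p .
\]
For smooth $u$ we have $(u^p,Au)\ge0$, since $e^{-tA}$ is a contraction on $L^{p+1}$. Apply It\^o's formula to $w\int_Gu^{p+1}/(p+1)$, where $u$ is a spatial mollification of $U$. Drop the term containing $A$, and remove the mollification. Since $w(0)=0$ and $p+1$ is even, we get
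\[
\sigma^2\int_0^\tau(g^*,\mathrm dW)\ge\int_0^\tau\!\!\int_G\big[wU^pf(U)-w'U^{p+1}-CwU^{p-1}\big]\d x\d t .
\]
As $p\ge3$,
\[
(w')^{2p/(p-1)}w^{-(p+1)/(p-1)}\lesssim\tau^{-2p/(p-1)}=(\eps b)^{2p}=o(M^*),
\]
where the last step uses $b^{2p}\asymp M\lambda^{-\omega}$ and \eqref{eq:scales}. Also $\|g^*\|^2\le w\sigma^{-2}\|U^p\|^2$, and $U^{2p}/(2\sigma^2)=\Phi(pU^{p-1})$. Young's inequality therefore yields
\[
\cZ(g^*)\ge(1-\eta)\int_{\eta\tau}^\tau\!\!\int_G\Phi(pU^{p-1})\d x\d t-o(\tau M^*).
\]
We have $\cZ(g+g^*)=\cZ(g)+\cZ(g^*)-\int(g,g^*)\d t$. The spectrum of $g$ lies in $|\xi|\ge\eta\lambda$, so $|(g,g^*)|\lesssim\lambda^{-\gamma}\cG^{1/2}\|U^p\|$. For large $N$ it follows that $|(g,g^*)|\le\eta\cG+\eta\int_G\Phi(pU^{p-1})\d x$. With \eqref{eq:step3}, this gives
\[
\cZ(g+g^*)-s'\ell\ge(1-\eta)\tau\Big[\widetilde\Psi(v)+\fc v+\inf_{z\ge0}\big\{(1-2\eta)\Phi(z)-(1+\eta)\fc z\big\}\Big]-C\eta\tau M^* .
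\]
By the choice of $v$, $\Phi'(v)=\fc$. Hence $\inf_z\{\Phi(z)-\fc z\}=\Phi(v)-\fc v\in[-\fc v,0]$. Since $\Phi$ is a power function, the factors $1-2\eta$ and $1+\eta$ multiply this infimum by $1+O(\eta)$. By \eqref{eq:sizes}, the bracket is at least $\widetilde\Psi(v)+\Phi(v)-C\eta M^*$. Now \eqref{eq:tilde} and $\cE_N(s)\asymp M^*$ prove (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
(i) Let $s'=s-j$. By the definition of the truncation,
\[
\bE_\theta e^{s'\ell_0^\flat}\le e^{-|s'|H}+\bE_\theta\big[e^{s'\ell};\Omega_2\big]+e^H\bP(\Omega_2^c).
\]
We have $\tau\cE_N(s)\le\tau\Psi_N(s,0)\le s(1-s)H\le|s'|H$. For the middle term, use Proposition~\ref{prop:block}(i) if $d<d_*$, in which case $\Omega_2\subset\Omega'$, and Proposition~\ref{prop:block}(ii) otherwise. For the last term use Lemma~\ref{lem:energy}. The sum is $\lesssim\exp(-(1-C\eta)\tau\cE_N(s))$. The implicit constant can be absorbed in the exponent, because $\tau M^*\to\infty$.

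This bound holds for every initial condition in $\cX$. By the Markov property it multiplies over the blocks. Since $\tau\to0$, we obtain \eqref{eq:mgf}. The error bounds follow from Markov's inequality.

(ii) The ratio $\tau\Psi_N(s,0)/(sH)$ does not depend on $N$ and tends to one as $s\to0$. Choose $s\le\varrho$, decreasing $s_0$ if necessary, and then $\eta$, so that $(1-C\eta)\tau\Psi_N(s,0)\ge(1-\varrho/4)sH$. By Proposition~\ref{prop:block}(i), for $\theta\in\Theta_0$,
\[
\bP\big(\ell>-(1-\varrho/2)H\big)\le e^{-\varrho sH/4}+\bP\big((\Omega_2\cap\Omega')^c\big)\to0,
\]
uniformly in the initial condition. So the expected fraction of blocks with $\ell_n>-(1-\varrho/2)H$ tends to zero. Since $\ell^\flat_n\le H$ and $\zeta=-(1-\varrho)HT/\tau$, the Type~I error tends to zero. By (i), the Type~II error is at most $e^{(1-s)\zeta}\le e^{(1-\varrho)\zeta}$.

(iii) Deleting $f(\widehat SU)$ replaces $\fr$ by $\Pi f(U)$ in \eqref{eq:ell2}. This term was used only through \eqref{eq:residual}, which remains valid by Lemma~\ref{lem:energy}.
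\end{proof}

\section{Lower bounds for the statistical errors}\label{sec:lower}

In this section $T$ and the smooth initial condition $U_0$ are fixed, and constants may depend on them. Condition \eqref{eq:H} is not assumed in Theorem~\ref{th:lower}. Under each hypothesis we add a drift to the noise, in such a way that the observed modes become the same process. For $v\ge0$ and $j=0,1$, put
\[
x_k^j=\theta_j\mu_k+v,\qquad\nu_k=\sqrt{(1-s)(x_k^0)^2+s(x_k^1)^2},\qquad
\cK_j=\Phi(v)+\sum_{k=2}^N\frac{(\nu_k-x_k^j)^2}{4\nu_k}.
\]
Since $\psi_s(\mu_k,v)=\frac12(\nu_k-\theta_s\mu_k-v)$, one checks directly that
\begin{equation}\label{eq:K}
(1-s)\cK_0+s\cK_1=\Phi(v)+\Psi_N(s,v),\qquad\cK_1-\cK_0=\partial_s\Psi_N(s,v).
\end{equation}
Moreover $|\nu_k-x_k^j|\asymp\mu_k$, so that
\begin{equation}\label{eq:Ksize}
\cK_j\asymp\Phi(v)+N\mu^2/(\mu+v).
\end{equation}

\begin{theorem}\label{th:lower}
Fix $\varrho>0$.
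\begin{enumerate}[(i)]
\item Let $s\in[s_0,1-s_0]$ and $v$ depend on $N$, with either $v=0$ or $c\mu\le v\le C\mu^2$. For large $N$, every rejection region $R$ satisfies
\[
\bP^{N,T}_{\theta_0}(R)\ge e^{-(1+\varrho)T\cK_0}\qquad\text{or}\qquad\bP^{N,T}_{\theta_1}(R^c)\ge e^{-(1+\varrho)T\cK_1}.
\]
\item For fixed $\alpha\in(0,1)$ and large $N$, $e_N(\alpha)\ge\exp\big(-(1+\varrho)\delta^2MT/(4\theta_0)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) \emph{The controlled solution.}
Fix $j$. Let $Z$ be the process of Lemma~\ref{lem:OU}, with rates $\nu_k$ for $k\le N$ and $x_k^j$ for $k>N$. If $v=0$, put $\fa(t)=U_0$ and $f_0=0$. Otherwise let $a$ be the largest root of $f'(a)=v$, and put
\[
t_1=a^{-p},\qquad\fa(t)=a+(1-t/t_1)_+(U_0-a),\qquad f_0=f(\fa).
\]
In this case $v\sim pa^{p-1}$, $a\ge cb$ and $f(a)^2/(2\sigma^2)\sim\Phi(v)$. Let $y$ be the local mild solution in $\cX$ of
\[
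\partial_ty+(\theta_jA+v)y=-(1-S_\lambda)F,\quad y(0)=0,\qquad F=f(\fa+Z+y)-f_0-v(Z+y).
\]
Then $P_Ny=0$. The observed part of $\widetilde U=\fa+Z+y$ is thus $P_N(\fa+Z)$, whose law $\bQ$ does not depend on $j$. Adding the equations shows that $\widetilde U$ solves \eqref{eq:spde} with $\theta=\theta_j$, and with $\mathrm dW$ replaced by $\mathrm dW+g\d t$. Here $g=g^1+g^2+g^3$, and
\[
g^1=Q^{-1}(\partial_t\fa+\theta_jA\fa+f_0),\qquad g^2=\sum_{k=2}^N(x_k^j-\nu_k)\frac{z_k}{\sigma_k}h_k,\qquad g^3=Q^{-1}S_\lambda F .
\]

\emph{Its cost.} We claim that, with probability tending to one, $y$ exists on $[0,T]$ with $\|y\|_\cX<1$, and
\begin{equation}\label{eq:cost}
\frac12\int_0^T\|g\|^2\d t<(1+\varrho/4)T\cK_j .
\end{equation}
The variable $\frac12\int\|g^2\|^2\d t$ is a sum of independent nonnegative Gaussian quadratic forms. The $k$-th has mean at most $T(\nu_k-x_k^j)^2/(4\nu_k)\le C\cK_j/N$, and its variance is at most twice its squared mean. So the sum is at most $T(\cK_j-\Phi(v))+o(\cK_j)$, with probability tending to one. For $g^3$ we use
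\begin{equation}\label{eq:bern}
\|Q^{-1}S_\lambda F\|\le C\lambda^{\gamma-r}\|F\|_\cX=C\lambda^{d/2+\kappa}\|F\|_\cX .
\end{equation}

Suppose first that $v=0$. Then $g^1$ is bounded. By Lemma~\ref{lem:OU}, $\sup_t\|\fa+Z\|_\cX$ is bounded in probability. Hence so is $\sup_t\|F\|_\cX$, as long as $\|y\|_\cX\le1$. The convolution kernel of $e^{-t\theta_jA}(1-S_\lambda)$ is bounded in $L^1$, and for each $t>0$ it tends to zero in $L^1$ as $\lambda\to\infty$. By Duhamel's formula and dominated convergence, with probability tending to one $\|y\|_\cX$ does not reach $1$ on $[0,T]$. By \eqref{eq:bern}, $\int\|g^3\|^2\d t$ is of order at most $\lambda^{d+2\kappa}=o(M)$ in probability. This proves \eqref{eq:cost}.

Now let $c\mu\le v\le C\mu^2$, and put $z=\lambda^\kappa v^{-1/2}=o(1)$. By Lemma~\ref{lem:OU} with $\Gamma=v$, we have $\sup_t\|Z\|_\cX\le z$ with probability tending to one. On this event, as long as $\|y\|_\cX\le z$, the identity $f'(a)=v$ gives
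\[
\|F(t)\|_\cX\le C\big(a^{p-2}z^2+a^{p-1}z\,\mathbf 1_{t<t_1}\big).
\]
Consequently $\|y(t)\|_\cX\le C(a^{p-2}z^2/v+a^{p-1}zt_1)\le Cz/a$. So $\|y\|_\cX$ never reaches $z$. By \eqref{eq:bern} and $6\kappa<2\beta/(p-1)$,
\[
\int_0^T\|g^3\|^2\d t\le C\lambda^{d+6\kappa}/a=o(N).
\]
This is $o(\cK_j)$ by \eqref{eq:Ksize}, because $v\le C\mu^2$. Next, $\int_0^{t_1}\|g^1\|^2\d t\le Ca^{p+2}=o(\Phi(v))$. For $t>t_1$, the function $g^1$ is the constant $f(a)/\sigma$, which is orthogonal to $g^2$. This proves \eqref{eq:cost} in the second case.

\emph{Change of measure.} Set $g=0$ from the first time at which $\|y\|_\cX$ reaches $1$, or $\frac12\int\|g\|^2\d t$ reaches the right side of \eqref{eq:cost}. From that time on, continue $\widetilde U$ as a solution of \eqref{eq:spde}. By Girsanov's theorem, for every Borel set $E$,
\[
\bP^{N,T}_{\theta_j}(E)=\bE\Big[\mathbf 1_E(P_N\widetilde U)\exp\Big(-\int_0^T(g,\mathrm dW)-\frac12\int_0^T\|g\|^2\d t\Big)\Big].
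\]
The stochastic integral has variance $O(\cK_j)$, and $\cK_j\to\infty$. Hence, uniformly in $E$,
\begin{equation}\label{eq:com}
\bP^{N,T}_{\theta_j}(E)\ge\big(\bQ(E)-o(1)\big)\,e^{-(1+\varrho/2)T\cK_j}.
\end{equation}
One of $\bQ(R)$ and $\bQ(R^c)$ is at least $1/2$, and (i) follows.

(ii) We repeat the construction with $j=1$, $s=0$, $v=0$ and $f_0=0$, so that $\cK_1=\delta^2M/(4\theta_0)$. Only $\fa$ is changed. Let $U^0$ solve \eqref{eq:spde} with $\theta=\theta_0$. Let $Z^0$ be the process of Lemma~\ref{lem:OU} with rates $\theta_0\mu_k$ for all $k$. Put
\[
\fa=S_\lambda(U^0-Z^0)+(1-S_\lambda)e^{-t\theta_1A}U_0 .
\]
This process is adapted, $\fa(0)=U_0$, and $\sup_t\|\fa\|_\cX$ is bounded in probability. Moreover $P_N(\fa+Z)=P_NU^0$, so $\bQ=\bP^{N,T}_{\theta_0}$. It remains to estimate
\[
g^1=Q^{-1}S_\lambda\big(\delta A(U^0-Z^0)-f(U^0)\big).
\]
Duhamel's formula and Young's convolution inequality, applied to each mode, give
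\[
\int_0^T\|g^1\|^2\d t\le C+C\int_0^T\|Q^{-1}S_\lambda f(U^0)\|^2\d t .
\]
By \eqref{eq:bern}, this is $o(M)$ in probability. So \eqref{eq:com} holds again. Apply it to $E=R^c$, for which $\bQ(E)\ge1-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (ii) follows from Theorems~\ref{th:upper}(ii) and \ref{th:lower}(ii).

For part (i), H\"older's inequality and \eqref{eq:mgf} give
\[
\cH_N(s)\le\big(\bE_{\theta_0}e^{s\cL_N}\big)^{1-s}\big(\bE_{\theta_1}e^{(s-1)\cL_N}\big)^s\le e^{-(1-\varrho)T\cE_N(s)}.
\]
Theorem~\ref{th:upper}(i), with $\zeta=0$ and $s=s_N$, gives $e_N^*\le2e^{-(1-\varrho)T\max_s\cE_N(s)}$.

For the opposite inequalities we use Theorem~\ref{th:lower}(i). Take $v=0$ if $d<d_*$, and $v=v_N(s)$ otherwise. The second choice is admissible by Lemma~\ref{lem:var}, since $\omega(p-1)/(3p-1)\le\omega/3\le2\beta$. By \eqref{eq:K} and Lemma~\ref{lem:var}, in both cases $(1-s)\cK_0+s\cK_1\sim\cE_N(s)$.

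The region $R=\{\mathrm d\bP^{N,T}_{\theta_1}\ge e^\zeta\d\bP^{N,T}_{\theta_0}\}$ satisfies
\[
\bP^{N,T}_{\theta_0}(R)\le e^{-s\zeta}\cH_N(s),\qquad\bP^{N,T}_{\theta_1}(R^c)\le e^{(1-s)\zeta}\cH_N(s).
\]
For $\zeta=(1+\varrho)T(\cK_0-\cK_1)$, either alternative of Theorem~\ref{th:lower}(i) yields
\[
\cH_N(s)\ge\exp\big(-(1+\varrho)T((1-s)\cK_0+s\cK_1)\big).
\]
Finally, let $s$ maximize $\Psi_N(\cdot,0)$ if $d<d_*$, and let $s=s_N$ otherwise. By \eqref{eq:K} and Lemma~\ref{lem:var}, $\cK_0=\cK_1\sim\max_s\cE_N(s)$. Theorem~\ref{th:lower}(i) then gives $e_N^*\ge e^{-(1+\varrho)T\cK_0}$. Since $\varrho$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transition}]
Part (i) follows from Theorem~\ref{th:main} and Lemma~\ref{lem:var}.

(ii) For $d=d_*$ we have $\Phi(\mu x)=\mu\lambda^d\Phi(x)$. Also $\Psi_N(s,\mu x)/(\mu\lambda^d)$ is a Riemann sum for $\int_{|\xi|\le1}\psi_s(|\xi|^{2\beta},x)\d\xi$, and it converges uniformly for $s\in[0,1]$ and bounded $x$. With Theorem~\ref{th:main} and Lemma~\ref{lem:var}, this gives the formula for $c_*$ and shows that $c_*>0$. For $s\in(0,1)$, the integral has a negative derivative at $x=0$, whereas $\Phi'(0)=0$. So the minimum over $x$ is strictly below the value at $x=0$. Applying this at a maximizing $s$ gives $c_*<c_{\rm lin}$.

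(iii) Put $c'=\min\{\omega/4,2\beta\}$. Apply Theorem~\ref{th:lower}(i) with $s=1/2$ and $v=\mu\lambda^{c'}$. By \eqref{eq:Ksize} and \eqref{eq:scales},
\[
\cK_j\le CM\big(\lambda^{3c'-\omega}+\lambda^{-c'}\big)\le CM\lambda^{-c'} .
\]
This proves the first assertion, without \eqref{eq:H}.

For the second, put $M_2=\sum_{k\le N}\mu_k^2$. We have $\Psi_N(s,v)\le s(1-s)\delta^2M_2/(4v)$, with asymptotic equality when $v/\mu\to\infty$. By Lemma~\ref{lem:var}, $v_N(s)/\mu\to\infty$. Therefore, locally uniformly in $s\in(0,1)$,
\[
\cE_N(s)\sim\min_{a>0}\Big\{\frac{a^{2p}}{2\sigma^2}+\frac{s(1-s)\delta^2M_2}{4pa^{p-1}}\Big\}
=\frac{3p-1}{2(p-1)\sigma^2}\Big(\frac{(p-1)\sigma^2s(1-s)\delta^2M_2}{4p^2}\Big)^{\frac{2p}{3p-1}}.
\]
The right side is largest at $s=1/2$, and Theorem~\ref{th:main} gives the result.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

\textsc{On computable thresholds.} By Theorem~\ref{th:upper}, once $N\ge N_0$, both errors of $R_N^0$ are at most $\alpha$ whenever
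\[
T\ge\max\Big\{T_0,\ \frac{\ln(1/\alpha)}{(1-\varrho)\max_s\cE_N(s)}\Big\}.
\]
This holds for composite hypotheses and for every initial condition. It is a nonlinear counterpart of the thresholds sought in \cite{CX14}. Unlike that paper, we have not made the threshold for $N$ explicit.

\bigskip\noindent
\textsc{On condition \eqref{eq:H}.} The location of the transition is proved without \eqref{eq:H}. The exact supercritical exponent is proved only under \eqref{eq:H}, and we do not know whether the condition is necessary. When $\omega\ge2$, Lemma~\ref{lem:osc} no longer excludes fronts thinner than $1/\lambda_N$. One would presumably have to truncate the statistic in space as well as in time.

\bigskip\noindent
\textsc{On other equations.} We used the torus so that the cheapest large state is constant in space, and $\beta\le1$ for the maximum principle. With Dirichlet boundary conditions, we expect the minimum in \eqref{eq:E} to be replaced by a minimum over spatial profiles. For the two-dimensional Navier--Stokes equations, a large-scale strain comparable with the viscous rate $\lambda_N^2$ formally has a cost of order $\lambda_N^4\asymp M$. This suggests that they form a critical case as well. Both questions are left open.

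\end{document}
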